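\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Lower Bounds at Every Starting Point for Cyclic Projections in Two Opposite Orders}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reich and Zalas proved that cyclic projections onto $m$ closed subspaces of a Hilbert space converge at the rate $\mathcal O(k^{-1/2})$ on a dense set of starting points which does not depend on the order of the subspaces. We construct three subspaces with trivial intersection for which no nonzero starting point improves the exponent $1/2$ both in the given order and in the reverse order. We also find the exact threshold. Let $m\geq3$ and let $\{a_k\}$ be positive and nonincreasing. There are $m$ proper subspaces such that, from every point outside their intersection, the larger of the two errors is at least $a_k$ for all large $k$, if and only if $\sum_k a_k^2<\infty$. Finally, for a single order and a non-closed sum of the orthogonal complements, we answer a question of Reich and Zalas. The $\limsup$ in their lower bounds can be replaced by $\liminf$ exactly when the spectrum of the averaged complementary projections has no gaps of power type accumulating at zero.
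\end{abstract}

\section{Introduction}

Let $M_1,\ldots,M_m$, $m\geq2$, be closed linear subspaces of a real Hilbert space $\HH$ and let $M$ be their intersection. Write $P_i$ and $P_M$ for the orthogonal projections onto $M_i$ and $M$, and set $P_i^\perp:=I-P_i$. The method of cyclic projections iterates the first of the operators
\begin{equation}
T:=P_m\cdots P_1,\qquad T^*=P_1\cdots P_m .
\end{equation}
Iterating the second one amounts to visiting the subspaces in the reverse order. By the theorem of von Neumann and Halperin \cite{Halperin}, both $T^kx$ and $T^{*k}x$ converge to $P_Mx$. Put
\begin{equation}
L:=\frac1m\sum_{i=1}^mP_i^\perp,\qquad
D(x):=\|L^{1/2}x\|=\Big(\frac1m\sum_{i=1}^m d^2(x,M_i)\Big)^{1/2}.
\end{equation}
We measure progress by the error, the average distance and the increment,
\begin{equation}
r_0(k,x):=\|T^kx-P_Mx\|,\quad r_1(k,x):=D(T^kx),\quad r_2(k,x):=\|T^kx-T^{k+1}x\|.
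\end{equation}
The corresponding quantities for $T^*$ are denoted by $r_j^*(k,x)$.

If $\sum_iM_i^\perp$ is closed, then the convergence is linear. Otherwise it is arbitrarily slow for suitable starting points; see \cite{BGM,DH}. Borodin and Kopeck\'a \cite{BK} found that a polynomial rate survives on the dense subspace
\begin{equation}
Y:=M\oplus\sum_{i=1}^mM_i^\perp .
\end{equation}
The correct exponents for all $m$ are due to Reich and Zalas \cite[Lemma 4.1, Theorems 4.3 and 4.5]{RZ}. To state their results, put $Y_0:=\HH$ and $Y_1:=Y$, and call the five pairs $(h,j)\in\{0,1\}\times\{0,1,2\}$ other than $(0,0)$ \emph{admissible}.

\begin{theorem}[Reich and Zalas]\label{thm:RZ1}
There is $C>0$ such that $r_j(k,x)\leq Ck^{-j/2}\|x\|$ for all $x\in\HH$, $k\geq1$ and $j=0,1,2$. If $x\in Y$, then $r_j(k,x)=\mathcal O(k^{-(1+j)/2})$.
\end{theorem}

\begin{theorem}[Reich and Zalas]\label{thm:RZ2}
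If $\sum_iM_i^\perp$ is not closed and $(h,j)$ is admissible, then all $x$ in a dense subset of $Y_h$ satisfy
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}k^{(h+j)/2+\varepsilon}\,r_j(k,x)=\infty\quad\text{for all }\varepsilon>0.
\end{equation}
\end{theorem}

Theorem \ref{thm:RZ2} leaves room for two kinds of improvement of Theorem \ref{thm:RZ1}. First, it concerns only a subsequence of the iterates. Whether $\limsup$ can be replaced by $\liminf$ is posed as an open problem in \cite[Remark 4.7]{RZ}. Second, it concerns only some starting points. Other points are much faster, as Badea and Seifert showed in \cite[Theorem 4.3]{BS}; see \cite[Appendix]{RZ} for real spaces.

\begin{theorem}[Badea and Seifert]\label{thm:BS}
For all $x$ in a dense subspace of $\HH$, we have $r_0(k,x)=o(k^{-p})$ for every $p>0$.
\end{theorem}

The subspace in Theorem \ref{thm:BS} is built from the ranges of the powers of $I-T$, so it is tied to one order. The subspace $Y$ depends only on the unordered family $\{M_1,\ldots,M_m\}$. One may therefore look for a smaller class of starting points, also independent of the order, on which the rate is better than $k^{-1/2}$. Natural candidates are the ranges of the powers of $L$. For $m=2$ there is even a dense class with linear convergence in both orders (Remark \ref{rem:two}). We show that for $m\geq3$ there may be no such starting point outside $M$.

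Our contributions are the following.
\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item For every positive, nonincreasing and square summable sequence $\{a_k\}$, we construct three subspaces with $M=\{0\}$ such that
\[
\lim_{k\to\infty}\frac{\max\{r_j(k,x),r_j^*(k,x)\}}{k^{-j/2}a_k}=\infty
\quad\text{for \emph{every} }x\neq0\text{ and }j=0,1,2.
\]
For $a_k=1/(\sqrt k\log(k+1))$, the three rates $k^{-1/2}$, $k^{-1}$ and $k^{-3/2}$ of Theorem \ref{thm:RZ1} thus become, up to a logarithm, lower bounds for the slower order at all nonzero points and all large $k$.
\item Square summability is necessary in (C1). For any subspaces, the errors in both orders are square summable on a common dense subspace.
\item We solve the problem of \cite[Remark 4.7]{RZ}. When $\sum_iM_i^\perp$ is not closed, the critical exponent for the $\liminf$ version of \eqref{eq:limsup} is $\gamma(h+j)/2$, where $\gamma\in[1,\infty]$ measures the gaps in the spectrum of $L$ near zero. All values of $\gamma$ occur, and the answer is affirmative exactly when $\gamma=1$.
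\end{enumerate}
Statements (C1) and (C2) combine into our main result, Theorem \ref{thm:main}. Statement (C3) is Theorem \ref{thm:liminf}.

The earlier polynomial lower bounds known to us concern selected starting points \cite{BK,RZ} or a worst case that changes with $k$ \cite{Evron}; see also \cite{Swartworth} for the dependence of the upper bounds on $m$. The influence of the order on linear rates is studied in \cite{Darwin,YD}. Two results are closer in spirit to (C1). Kopeck\'a and Paszkiewicz \cite{KP} found five subspaces and two nonperiodic orders such that the iterates of every nonzero point diverge in norm for one of them. Arlinski\u{\i} and Tretter \cite{AT} constructed maximal sectorial operators whose domain meets the domain of the adjoint only at zero. In our example $(I-T)^{-1}$ has this property, and (C1) may be viewed as a sharp quantitative form of it for products of three projections. The proof of (C2) combines two known ideas, which we credit in Section \ref{sec:upper}.

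Section \ref{sec:basic} collects elementary inequalities. We prove (C2) in Section \ref{sec:upper}, (C1) in Section \ref{sec:example} and (C3) in Section \ref{sec:single}.

\section{Basic Inequalities}\label{sec:basic}

The subspace $M^\perp$ is invariant under each $P_i$, and $r_j(k,x)=r_j(k,x-P_Mx)$. In proofs we may therefore pass to $M^\perp$ and assume that $M=\{0\}$. The letters $c$ and $C$ denote positive constants which may depend on the subspaces. Since $L$ and $D$ do not depend on the order, every estimate for $T$ has a counterpart for $T^*$. Put
\[
A:=I-T,\qquad E(x):=\|x\|^2-\|Tx\|^2 .
\]

\begin{lemma}\label{lem:basic}
For all $x,z\in\HH$ and $n\geq0$, we have
\begin{gather}
D(x)^2\leq mE(x)\leq2m\ip{Ax}{x},\label{eq:b1}\\
|\ip{Ax}{z}|\leq\sqrt{mE(x)}\,D(z),\qquad |\ip{Ax}{z}|\leq m^2D(x)D(z),\label{eq:b2}\\
\|x-T^nx\|\leq\sqrt{mn}\,D(x).\label{eq:b3}
\end{gather}
\end{lemma}

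\begin{proof}
Let $x_0:=x$, $x_i:=P_ix_{i-1}$ and $w_i:=x_{i-1}-x_i\in M_i^\perp$. Then $Ax=\sum_iw_i$ and $E(x)=\sum_i\|w_i\|^2$. Hence $d^2(x,M_i)\leq\|x-x_i\|^2\leq mE(x)$. Together with $E(x)=2\ip{Ax}{x}-\|Ax\|^2$, this gives \eqref{eq:b1}.

Next, $\ip{Ax}{z}=\sum_i\ip{w_i}{P_i^\perp z}$, which gives the first inequality in \eqref{eq:b2}. The identities
\[
x-x_i=P_i^\perp x+P_i(x-x_{i-1}),\qquad w_i=P_i^\perp x-P_i^\perp(x-x_{i-1})
\]
show by induction that $\|x-x_i\|$ and $\|w_i\|$ are at most $\sum_{l\leq i}\|P_l^\perp x\|\leq mD(x)$. The second inequality follows.

Finally, the first inequality in \eqref{eq:b2}, applied to $T^*$, yields
\[
|\ip{x-T^nx}{z}|\leq\sum_{l<n}|\ip{A^*T^{*l}z}{x}|
\leq\sqrt m\,D(x)\sum_{l<n}\big(\|T^{*l}z\|^2-\|T^{*(l+1)}z\|^2\big)^{1/2}.
\]
The last sum is at most $\sqrt n\,\|z\|$, and \eqref{eq:b3} follows.
\end{proof}

\section{Square Summable Errors in Both Orders}\label{sec:upper}

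The proof below has two ingredients. The first is a square function estimate of a kind well known for Ritt operators; see \cite{LeMerdy}. The second is a bounded form of Kato's theorem \cite{Kato} that the square roots of a maximal accretive operator and of its adjoint have a dense common domain. We prove both, using the following theorem of Crouzeix and Palencia \cite{CP}: if $S$ is a bounded operator on a complex Hilbert space and $p$ is a polynomial, then
\begin{equation}\label{eq:CP}
\|p(S)\|\leq(1+\sqrt2)\sup\{|p(\ip{Sx}{x})|\colon\|x\|=1\}.
\end{equation}
If $\|S\|\leq1$, then \eqref{eq:CP} extends by continuity to power series with absolutely summable coefficients.

\begin{theorem}\label{thm:upper}
For any closed subspaces $M_1,\ldots,M_m$, there is a dense subspace of $\HH$ whose elements $x$ satisfy
\begin{equation}\label{eq:upper}
\sum_{k=1}^\infty k^j\big(r_j(k,x)^2+r_j^*(k,x)^2\big)<\infty,\qquad j=0,1,2.
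\end{equation}
In particular, both errors are $o(k^{-1/2})$ on this subspace.
\end{theorem}

\begin{proof}
Assume that $M=\{0\}$. The Taylor coefficients of $g(w):=(1-w)^{1/2}$ are real and absolutely summable. Thus $R:=g(T)$ is an operator on $\HH$ with $R^2=A$ and $R^*=g(T^*)$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:square}
\sum_{k=1}^\infty\|T^kRz\|^2\leq C\|z\|^2,\qquad z\in\HH.
\end{equation}
The first inequalities in \eqref{eq:b1} and \eqref{eq:b2} hold, with the same proofs, in the complexification of $\HH$. Let $x$ be a unit vector there, and put $w:=\ip{Tx}{x}$ and $\tau:=1-|w|^2$. Then
\[
|1-w|=|\ip{Ax}{x}|\leq mE(x)\leq m\tau .
\]
Consequently, for any $N$ and any signs $\sigma_n=\pm1$,
\[
\Big|g(w)\sum_{n=0}^N\sigma_n2^{n/2}w^{2^n}\Big|
\leq\sqrt m\sum_{n=0}^\infty(2^n\tau)^{1/2}\exp(-2^{n-1}\tau)\leq C,
\]
where $C$ does not depend on $\tau\in[0,1]$. By \eqref{eq:CP}, we get $\|\sum_{n\leq N}\sigma_n2^{n/2}T^{2^n}Rz\|^2\leq C\|z\|^2$. Averaging over the signs and letting $N\to\infty$ gives $\sum_n2^n\|T^{2^n}Rz\|^2\leq C\|z\|^2$. Since $\|T^kRz\|$ is nonincreasing in $k$, this proves \eqref{eq:square}. The same estimate holds for $T^*$ and $R^*$.

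\emph{Step 2.} We show that $R(\HH)\cap R^*(\HH)$ is dense. By \eqref{eq:b1}, the operators $A$ and $A^*$ are injective, and hence so are $R$ and $R^*$. The self-adjoint operator $B:=R+R^*$ satisfies
\[
\|Bz\|^2=\|Rz\|^2+\|R^*z\|^2+2\ip{Az}{z}\geq\|R^*z\|^2 .
\]
Thus $B$ is injective with dense range, and $Bz\mapsto R^*z$ extends to a contraction, which we denote by $X^*$. We have $R^*=X^*B$ and $R=BX$. Hence $X$ is injective and $R^*=B(I-X)$. Therefore
\[
X^*BX=R^*X=B(I-X)X=R(I-X).
\]
This operator is self-adjoint and injective, so its range is dense. The range is contained in $R(\HH)\cap R^*(\HH)$.

Steps 1 and 2 give \eqref{eq:upper} for $j=0$. By Theorem \ref{thm:RZ1}, we have $r_j(k,x)\leq Ck^{-j/2}r_0(\lfloor k/2\rfloor,x)$, and likewise for $r_j^*$. This settles $j=1,2$. The last assertion holds because the errors are nonincreasing.
\end{proof}

\section{Three Subspaces without Fast Starting Points}\label{sec:example}

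We construct eigenvectors $u$ of $T$ and $v$ of $T^*$ with a common eigenvalue close to one. A point which is fast for $T$ must be almost orthogonal to $v$, and a point which is fast for $T^*$ must be almost orthogonal to $u$. We arrange that the differences $v-u$ point approximately in every direction, at all sufficiently small scales.

\begin{proposition}\label{prop:pairs}
Let $\{c_n\}_{n=1}^\infty$ be positive and square summable, and put
\[
\mu_n:=(1+4^{-n})^{-1},\qquad\eta_n:=2^{-n}c_n .
\]
There are three closed subspaces of an infinite-dimensional separable Hilbert space $\HH$, with $M=\{0\}$, which have the following property. For every unit vector $e\in\HH$ and all sufficiently large $n$, there are $u,v\in\HH$ of norm at most $2$ such that
\begin{equation}\label{eq:pairs}
Tu=\mu_nu,\qquad T^*v=\mu_nv,\qquad\|v-u-\eta_ne\|\leq\eta_n/2 .
\end{equation}
\end{proposition}

\begin{proof}
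Let $\delta:=1/100$. Let $\KK$ be a Hilbert space with an orthonormal basis $\{f_\nu\}$ indexed by the pairs of integers $\nu=(q,l)$ with $q\geq0$ and $l\geq1$. Put $\HH:=\KK\oplus\KK$.

\emph{Step 1: directions and scales.} Choose a sequence $e_q=(e_q',e_q'')$, $q\geq1$, which is dense in the unit sphere of $\HH$, such that $e_q'$ and $e_q''$ are supported in a finite set $J_q\subset\{(p,l)\colon p<q\}$. To obtain one, list a countable dense set of finitely supported unit vectors, and delay its terms where necessary by inserting copies of $(f_{(0,1)},0)$. Put $e_0:=0$ and $J_0:=\emptyset$.

We select integers $n_q\geq7$ recursively, and give the index $\nu=(q,l)$ the scale $n(\nu):=n_q+l$. At stage $q$ the scales on $J_q$ are already defined. Take $n_q$ so large that $n_q\geq n(\kappa)$ for all $\kappa\in J_q$ and
\begin{equation}\label{eq:tails}
\sum_{n>n_q}c_n^2\leq2^{-q-1}\delta^2\min\big(\{1\}\cup\{c_{n(\kappa)}^2\colon\kappa\in J_q\}\big).
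\end{equation}
Write $c_\nu,\mu_\nu,\eta_\nu$ for $c_{n(\nu)},\mu_{n(\nu)},\eta_{n(\nu)}$, and put $\varepsilon_\nu:=2^{-n(\nu)}\leq\delta$. Define operators on $\KK$ by
\[
\Lambda f_\nu:=\varepsilon_\nu f_\nu,\quad\Delta f_\nu:=\mu_\nu f_\nu,\quad
Uf_\nu:=c_\nu e_q',\quad Vf_\nu:=c_\nu e_q'',\qquad\nu=(q,l).
\]
Thus $\Delta=(I+\Lambda^2)^{-1}$. Summing \eqref{eq:tails} over all $q$ shows that $U$ and $V$ have Hilbert--Schmidt norm at most $\delta$. Summing it over those $q$ for which $\kappa\in J_q$ gives
\begin{equation}\label{eq:rows}
\|U^*f_\kappa\|\leq\delta c_\kappa,\qquad\|V^*f_\kappa\|\leq\delta c_\kappa .
\end{equation}
Moreover, by the choice of the scales,
\begin{equation}\label{eq:triangular}
\ip{U^*f_\kappa}{f_\nu}\neq0\quad\Longrightarrow\quad\varepsilon_\nu\leq\varepsilon_\kappa .
\end{equation}

\emph{Step 2: the operator to be realized.} Put
\[
W:=I+U\Lambda,\qquad T_0:=(W^*)^{-1}\Delta W^* .
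\]
Note that $\|W^{-1}\|\leq2$. Let $G$ be the operator with entries
\[
\ip{Gf_\kappa}{f_\nu}:=\frac{\mu_\nu-\mu_\kappa}{\varepsilon_\kappa}\,\ip{U^*f_\kappa}{f_\nu}.
\]
If an entry is nonzero, then $0\leq\mu_\nu-\mu_\kappa\leq\varepsilon_\kappa^2$ by \eqref{eq:triangular}. Hence the entries of $G$ are dominated in absolute value by those of $\delta U^*$. It follows that $G$ has Hilbert--Schmidt norm at most $\delta^2$ and that $\|Gf_\kappa\|\leq\delta^2c_\kappa$. We have
\[
\Delta W^*-W^*\Delta=\Lambda(\Delta U^*-U^*\Delta)=\Lambda G\Lambda,\qquad
W^*\Lambda=\Lambda(I+U^*\Lambda).
\]
With $K:=(I+U^*\Lambda)^{-1}G$, we therefore obtain
\begin{equation}\label{eq:K}
T_0=\Delta+\Lambda K\Lambda,\qquad\|K\|\leq2\delta^2,\qquad\|Kf_\nu\|\leq2\delta^2c_\nu .
\end{equation}

\emph{Step 3: a factorization of $T_0$.} Put
\[
\Phi:=V+V^*,\qquad F:=(I+\Phi)^{1/2},\qquad B_2:=F\Lambda .
\]
Then $\|\Phi\|\leq2\delta$ and $\|F^{-1}-I\|\leq2\delta$. Since $I+B_2^*B_2=I+\Lambda^2+\Lambda\Phi\Lambda$, equation \eqref{eq:K} gives
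\begin{equation}\label{eq:Theta}
(I+B_2^*B_2)T_0=I+\Lambda\Theta\Lambda,\quad\text{where}\quad
\Theta:=\Phi\Delta+(I+\Lambda^2+\Phi\Lambda^2)K .
\end{equation}
We have $\|\Theta\|\leq3\delta$. For $\nu=(q,l)$, we have $\Phi\Delta f_\nu=\mu_\nu(c_\nu e_q''+V^*f_\nu)$, so \eqref{eq:rows} and \eqref{eq:K} yield
\begin{equation}\label{eq:Thetacol}
\|\Theta f_\nu-c_\nu e_q''\|\leq(\delta^2+\delta+4\delta^2)c_\nu\leq2\delta c_\nu .
\end{equation}

Consider the following equation for a bounded operator $\Gamma$ on $\KK$:
\begin{equation}\label{eq:Gamma}
\Gamma=F^{-1}\Theta+F^{-1}(I+\Theta\Lambda^2)\Gamma^*\Gamma .
\end{equation}
Here $\|F^{-1}(I+\Theta\Lambda^2)\|\leq2$. On the ball $\|\Gamma\|\leq4\delta$, the right-hand side has norm at most $3\delta(1+2\delta)+32\delta^2\leq4\delta$ and Lipschitz constant at most $16\delta<1$. Hence \eqref{eq:Gamma} has a solution $\Gamma$ in this ball. Applying \eqref{eq:Gamma} to $f_\nu$, we get
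\[
\|\Gamma f_\nu-\Theta f_\nu\|\leq2\delta\|\Theta f_\nu\|+8\delta\|\Gamma f_\nu\|.
\]
Since $\|\Theta f_\nu\|\leq(1+2\delta)c_\nu$, this implies first that $\|\Gamma f_\nu\|\leq2c_\nu$ and then, by \eqref{eq:Thetacol}, that
\begin{equation}\label{eq:Gammacol}
\|\Gamma f_\nu-c_\nu e_q''\|\leq22\delta c_\nu .
\end{equation}
Put $B_1:=\Gamma\Lambda$. By \eqref{eq:Theta} and \eqref{eq:Gamma},
\begin{equation}\label{eq:factor}
(I+B_2^*B_2)\,T_0\,(I+B_1^*B_1)
=I+\Lambda\big(\Theta+(I+\Theta\Lambda^2)\Gamma^*\Gamma\big)\Lambda
=I+B_2^*B_1 .
\end{equation}

\emph{Step 4: the subspaces.} Put $B_3:=0$ and
\[
M_i:=\{(z,B_iz)\colon z\in\KK\},\qquad i=1,2,3 .
\]
As $B_2$ is injective, $M_2\cap M_3=\{0\}$. The projection $P_i(x',x'')$ is the point of $M_i$ whose first coordinate is $(I+B_i^*B_i)^{-1}(x'+B_i^*x'')$. Thus \eqref{eq:factor} and its adjoint show that
\[
T(z,0)=(T_0z,0),\qquad T^*(z,B_1z)=(T_0^*z,B_1T_0^*z),\qquad z\in\KK .
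\]
Recall that $T_0=(W^*)^{-1}\Delta W^*$ and $T_0^*=W\Delta W^{-1}$. Therefore the vectors
\[
u_\nu:=\big((W^*)^{-1}f_\nu,\,0\big),\qquad v_\nu:=(Wf_\nu,\,B_1Wf_\nu)
\]
satisfy $Tu_\nu=\mu_\nu u_\nu$ and $T^*v_\nu=\mu_\nu v_\nu$.

Let $\nu=(q,l)$. Then $Wf_\nu=f_\nu+\eta_\nu e_q'$. By \eqref{eq:rows} and \eqref{eq:triangular},
\[
\|(W^*)^{-1}f_\nu-f_\nu\|=\|(W^*)^{-1}\Lambda U^*f_\nu\|\leq2\delta\eta_\nu ,
\]
and by \eqref{eq:Gammacol},
\[
\|B_1Wf_\nu-\eta_\nu e_q''\|
\leq\varepsilon_\nu\|\Gamma f_\nu-c_\nu e_q''\|+\eta_\nu\|\Gamma\Lambda\|\leq23\delta\eta_\nu .
\]
Hence $\|v_\nu-u_\nu-\eta_\nu e_q\|\leq25\delta\eta_\nu=\eta_\nu/4$. Since $\eta_\nu\leq\delta^2$, we also have $\|u_\nu\|,\|v_\nu\|\leq2$.

Given a unit vector $e$, choose $q$ with $\|e-e_q\|\leq1/4$. For each $n>n_q$, the vectors $u_\nu$ and $v_\nu$ with $\nu=(q,n-n_q)$ satisfy \eqref{eq:pairs}.
\end{proof}

We can now identify all the nonincreasing lower bounds which can hold at every starting point.

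\begin{theorem}\label{thm:main}
Let $m\geq3$, let $j\in\{0,1,2\}$ and let $\{a_k\}_{k=1}^\infty$ be positive and nonincreasing. The following conditions are equivalent:
\begin{enumerate}[(i)]
\item $\sum_{k=1}^\infty a_k^2<\infty$.
\item There are a Hilbert space $\HH$ and closed subspaces $M_1,\ldots,M_m$ with $M\neq\HH$ such that, for every $x\notin M$,
\[
\max\{r_j(k,x),r_j^*(k,x)\}\geq k^{-j/2}a_k\quad\text{for all }k\geq k_0(x).
\]
\end{enumerate}
If (i) holds, then there is a single family of $m$ subspaces of an infinite-dimensional separable space, with $M=\{0\}$, for which
\begin{equation}\label{eq:main}
\lim_{k\to\infty}\frac{\max\{r_j(k,x),r_j^*(k,x)\}}{k^{-j/2}a_k}=\infty
\quad\text{for all }x\neq0\text{ and }j=0,1,2 .
\end{equation}
\end{theorem}

\begin{proof}
Assume (ii). The dense subspace of Theorem \ref{thm:upper} contains a point $x\notin M$, and \eqref{eq:upper} gives (i).

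Assume (i). It suffices to prove \eqref{eq:main}. By Cauchy's condensation test, the numbers $2^na_{4^{n-1}}$ are square summable. Choose a positive square summable sequence $\{c_n\}$ with $c_n/(2^na_{4^{n-1}})\to\infty$. Take the three subspaces of Proposition \ref{prop:pairs} and list the middle one $m-2$ times. This changes neither $T$ nor $T^*$.

Fix $x\neq0$. For $k\geq1$, define $n$ by $4^{n-1}\leq k<4^n$. Then
\begin{equation}\label{eq:scales}
\mu_n^k\geq\frac13,\qquad\frac1{8k}\leq1-\mu_n\leq\frac1k,\qquad
\frac{\eta_n}{a_k}\to\infty\ \text{ as }k\to\infty .
\end{equation}
For large $k$, let $u$ and $v$ satisfy \eqref{eq:pairs} with $e=x/\|x\|$. Then $\ip{x}{v-u}\geq\eta_n\|x\|/2$. Hence one of $|\ip{x}{v}|$ and $|\ip{x}{u}|$ is at least $\eta_n\|x\|/4$.

Suppose that it is the first one. Since $T^*v=\mu_nv$, we get
\[
|\ip{T^kx}{v}|\geq\frac{\eta_n\|x\|}{12},\qquad
|\ip{AT^kx}{v}|=(1-\mu_n)|\ip{T^kx}{v}|\geq\frac{\eta_n\|x\|}{96k}.
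\]
As $\|v\|\leq2$, these inequalities bound $r_0(k,x)$ and $r_2(k,x)$ from below. By \eqref{eq:b1} for $T^*$, we have $D(v)^2\leq m(1-\mu_n^2)\|v\|^2\leq8m/k$. Hence \eqref{eq:b2} gives
\[
|\ip{AT^kx}{v}|\leq m^2\sqrt{8m/k}\;r_1(k,x).
\]
Altogether,
\[
r_j(k,x)\geq c\,k^{-j/2}\eta_n\|x\|,\qquad j=0,1,2,
\]
where $c>0$ depends only on $m$. In the other case, the same argument with $u$ and $T^*$ in place of $v$ and $T$ gives these bounds for $r_j^*(k,x)$. Now \eqref{eq:main} follows from \eqref{eq:scales}.
\end{proof}

\begin{corollary}\label{cor:main}
Each of the following properties holds for some three closed subspaces of $\ell^2$ with $M=\{0\}$.
\begin{enumerate}[(i)]
\item For every $x\neq0$ and $j=0,1,2$,
\[
\lim_{k\to\infty}k^{(1+j)/2}(\log k)\max\{r_j(k,x),r_j^*(k,x)\}=\infty .
\]
In particular, $(I-T)(\HH)\cap(I-T^*)(\HH)=\{0\}$.
\item No $x\neq0$ satisfies both $\|T^kx\|=\mathcal O(b_k)$ and $\|T^{*k}x\|=\mathcal O(b_k)$, where $b_k=o(k^{-1/2})$ is any positive sequence given in advance.
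\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply \eqref{eq:main} with $a_k=1/(\sqrt k\log(k+1))$. At a point of both ranges, both errors are $\mathcal O(k^{-1})$ by Theorem \ref{thm:RZ1}, so this point is zero.

For (ii), choose $k_1<k_2<\cdots$ with $k_nb_{k_n}^2\leq2^{-n}$, and put $a_k^2:=\sum_{n\colon k_n\geq k}b_{k_n}^2$. This sequence is positive and nonincreasing, and $\sum_ka_k^2=\sum_nk_nb_{k_n}^2<\infty$. Since $a_{k_n}\geq b_{k_n}$, the claim follows from \eqref{eq:main}.
\end{proof}

Thus the rate $o(k^{-1/2})$ of Theorem \ref{thm:upper} cannot be improved by any prescribed factor tending to zero, even if the dense subspace is replaced by a single point outside $M$.

\begin{remark}[Two subspaces]\label{rem:two}
The assumption $m\geq3$ is needed. For $m=2$, the positive contraction $Q:=I-(P_1-P_2)^2$ commutes with $P_1$ and $P_2$, and $P_1Q=P_1P_2P_1$. Hence $T^{k+1}=TQ^k$ and $T^{*(k+1)}=T^*Q^k$. Both methods therefore converge linearly on the spectral subspace of $Q$ for $[0,t]$, for each $t<1$. They terminate after one cycle on $\ker(I-Q)$. These subspaces span a dense subspace of $\HH$.
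\end{remark}

\begin{remark}[The slower order changes with $k$]
The maximum in Corollary \ref{cor:main}(i) cannot be replaced by one order chosen according to $x$. Indeed, the set of those $x$ for which $\liminf_kk^pr_0(k,x)=0$ for all $p$ is a $G_\delta$ set, and it is dense by Theorem \ref{thm:BS}. The same holds for $r_0^*$. At a generic starting point, each order is therefore faster than any given power of $k$ along a subsequence. In our example the two orders are never fast along the same subsequence.
\end{remark}

\section{Lower Bounds for a Single Order}\label{sec:single}

In this section we assume that $\sum_iM_i^\perp$ is not closed. This sum is the range of the operator $Z(x_1,\ldots,x_m):=\sum_iP_i^\perp x_i$ on the direct sum of $m$ copies of $\HH$, and $ZZ^*=mL$. By the polar decomposition, it equals $L^{1/2}(\HH)$. Consequently, zero is an accumulation point of the spectrum $\sigma(L)$. We define
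\begin{equation}
\lambda(t):=\max\big(\sigma(L)\cap[0,t]\big)>0\quad(t>0),\qquad
\gamma:=\limsup_{t\downarrow0}\frac{\log\lambda(t)}{\log t}\in[1,\infty].
\end{equation}
Thus $\gamma=1$ means that, for each $\varepsilon>0$, the spectrum meets $[t^{1+\varepsilon},t]$ for all small $t$. Note that $\gamma$ does not depend on the order of the subspaces.

The sequences $r_0(\cdot,x)$ and $r_2(\cdot,x)$ are nonincreasing. We first show that $r_1(\cdot,x)$ is nonincreasing up to a constant factor.

\begin{lemma}\label{lem:monotone}
There is $C>0$ such that $D(T^nx)\leq CD(x)$ for all $x\in\HH$ and $n\geq0$.
\end{lemma}

\begin{proof}
For $n\geq1$, put $z_n:=\frac1n\sum_{l<n}T^lx$, so that $Az_n=(x-T^nx)/n$. By \eqref{eq:b3}, we have $\|z_n-x\|\leq\sqrt{mn}\,D(x)$ and $\|Az_n\|\leq\sqrt{m/n}\,D(x)$. Hence \eqref{eq:b1} and \eqref{eq:b2} give
\[
\frac{D(z_n)^2}{2m}\leq\ip{Az_n}{z_n-x}+\ip{Az_n}{x}\leq mD(x)^2+m^2D(z_n)D(x).
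\]
It follows that $D(z_n)\leq CD(x)$. Since $T^nz_n=2z_{2n}-z_n$, Theorem \ref{thm:RZ1} yields
\[
D(T^nx)\leq2D(z_{2n})+D(z_n)+Cn^{-1/2}\|x-z_n\|\leq C'D(x).\qedhere
\]
\end{proof}

The next lemma is a weak form of known consequences of the plank theorem; see \cite{Ball,MV}. We include a short proof.

\begin{lemma}\label{lem:plank}
Let $S_1,S_2,\ldots$ be bounded operators on $\HH$. The set of those $w$ for which $\|S_nw\|\geq n^{-4}\|S_n\|$ for all large $n$ is dense in $\HH$.
\end{lemma}

\begin{proof}
Since $\|S_n^*\|=\|S_n\|$, there are unit vectors $g_n$ such that $\|S_nw\|\geq\frac12\|S_n\|\,|\ip{w}{g_n}|$ for all $w$. Given $w_0$ and $\delta>0$, put $w:=w_0+\delta\sum_nt_nn^{-2}g_n$, where the $t_n$ are independent and uniformly distributed on $[-1,1]$. Then $\|w-w_0\|\leq2\delta$. Conditionally on the other variables, $\ip{w}{g_n}$ is uniformly distributed on an interval of length $2\delta n^{-2}$. The event $|\ip{w}{g_n}|\leq2n^{-4}$ therefore has probability at most $2n^{-2}/\delta$. The Borel--Cantelli lemma completes the proof.
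\end{proof}

\begin{theorem}\label{thm:liminf}
Assume that $\sum_iM_i^\perp$ is not closed, and let $h\in\{0,1\}$.
\begin{enumerate}[(i)]
\item If $(h,j)$ is admissible and $0<p<\gamma(h+j)/2$, then $\liminf_{k\to\infty}k^pr_j(k,x)=0$ for every $x\in Y_h$.
\item If $\gamma<\infty$, then there is a dense subset of $Y_h$ on which $\lim_{k\to\infty}k^pr_j(k,x)=\infty$ whenever $(h,j)$ is admissible and $p>\gamma(h+j)/2$.
\end{enumerate}
In particular, if $\gamma=1$, then \eqref{eq:limsup} holds with $\liminf$ on a dense subset of $Y_h$. If $\gamma>1$, then it holds with $\liminf$ at no point of $Y_h$. Every $\gamma\in[1,\infty]$ occurs already for $m=2$.
\end{theorem}

\begin{proof}
Assume that $M=\{0\}$, so that $Y_h=L^{h/2}(\HH)$. Put $s:=(h+j)/2$ and
\[
S_{hj}(k):=F_jT^kL^{h/2},\quad\text{where }F_0:=I,\ F_1:=L^{1/2},\ F_2:=A .
\]
Then $r_j(k,L^{h/2}w)=\|S_{hj}(k)w\|$.

\emph{(i).} Choose $\beta$ with $p/s<\beta<\gamma$. There are arbitrarily small $t>0$ with $\lambda(t)\leq t^\beta$. Fix such a $t$, and let $\Pi$ be the spectral projection of $L$ for $[0,t]$. Then
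\[
D(\Pi x)\leq t^{\beta/2}\|x\|,\qquad\|x-\Pi x\|\leq t^{-1/2}D(x).
\]
Applying Lemma \ref{lem:monotone} to $\Pi x$ and Theorem \ref{thm:RZ1} to $x-\Pi x$, we obtain
\begin{equation}\label{eq:halving}
D(T^nx)\leq C_0t^{\beta/2}\|x\|+C_0(nt)^{-1/2}D(x),\qquad n\geq1 .
\end{equation}
Here $C_0$ is independent of $t$, $n$ and $x$, and we choose it so that \eqref{eq:halving} holds for $T^*$ as well. For $n:=\lceil4C_0^2/t\rceil$, the coefficient of $D(x)$ is at most $1/2$. We iterate \eqref{eq:halving} $q:=\lceil\beta\log_2(1/t)\rceil$ times and use $D(x)\leq\|x\|$. With $N:=nq$, this gives
\[
\|L^{1/2}T^N\|\leq Ct^{\beta/2},\qquad\|T^NL^{1/2}\|=\|L^{1/2}T^{*N}\|\leq Ct^{\beta/2}.
\]
By \eqref{eq:b2}, we also have
\[
\|AT^{2N}\|=\|T^NAT^N\|\leq m^2\|L^{1/2}T^N\|\,\|L^{1/2}T^{*N}\|\leq Ct^\beta .
\]
Therefore $\|S_{hj}(3N)\|\leq\|F_jT^{2N}\|\,\|T^NL^{h/2}\|\leq Ct^{\beta s}$. Let $t\to0$ through the chosen values. Then $N\to\infty$ and $N=\mathcal O(t^{-1}\log(1/t))$. Since $p<\beta s$, we conclude that $(3N)^p\|S_{hj}(3N)\|\to0$.

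\emph{(ii).} Given $k\geq1$, put $\lambda:=\lambda(1/(8mk))$. Take a unit vector $\xi$ in the spectral subspace of $L$ for $(\lambda/2,2\lambda)$. Then $\xi=L^{h/2}w$ with $\|w\|\leq(2/\lambda)^{h/2}$. Moreover, $D(\xi)^2\leq1/(4mk)$, so $\|\xi-T^k\xi\|\leq1/2$ by \eqref{eq:b3}. The component of $T^k\xi$ in this spectral subspace thus has norm at least $1/2$. Using \eqref{eq:b1}, we get
\[
\|T^k\xi\|\geq\frac12,\qquad D(T^k\xi)^2\geq\frac\lambda8,\qquad
\|AT^k\xi\|\geq\ip{AT^k\xi}{T^k\xi}\geq\frac\lambda{16m}.
\]
Hence $\|S_{hj}(k)\|\geq c\lambda^s$. By the definition of $\gamma$, for every $\beta>\gamma$ we have $\|S_{hj}(k)\|\geq k^{-\beta s}$ for all large $k$.

Apply Lemma \ref{lem:plank} to the operators $S_{hj}(2^n)$ with $(h,j)$ admissible and $n\geq1$, listed by increasing $n$. Let $w$ belong to the resulting dense set. The points $x=L^{h/2}w$ obtained in this way are dense in $Y_h$. If $\beta>\gamma$, $n$ is large and $2^{n-1}<k\leq2^n$, then Lemma \ref{lem:monotone} and the monotonicity of $r_0$ and $r_2$ give
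\[
r_j(k,x)\geq c\,r_j(2^n,x)\geq c'n^{-4}2^{-n\beta s}.
\]
Choosing $\beta$ with $\gamma<\beta<p/s$ proves (ii).

The assertions about \eqref{eq:limsup} follow from (i) and (ii). To realize a given $\gamma$, let $\HH$ be an orthogonal sum of planes. Let $M_1$ and $M_2$ be sums of lines, with the two lines in the $n$th plane meeting at the angle $\theta_n\in(0,\pi/2]$. On that plane, $L$ has the eigenvalues $t_n:=\sin^2(\theta_n/2)$ and $1-t_n$. If $t_n$ decreases strictly to zero, then $M_1^\perp+M_2^\perp$ is not closed and $\gamma=\limsup_n(\log t_{n+1}/\log t_n)$. The choices $t_n=2^{-n}$, $t_n=2^{-\alpha^n}$ with $\alpha>1$, and $t_n=2^{-n!}$ give $\gamma=1$, $\gamma=\alpha$ and $\gamma=\infty$, respectively.
\end{proof}

\begin{remark}
Theorem \ref{thm:upper} uses the fact that the reverse order corresponds to the adjoint operator. The lower bound \eqref{eq:main} clearly remains valid for the maximum over all $m!$ orders. We do not know whether square summability is still necessary for that larger maximum.
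\end{remark}

\end{document}
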